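\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{The Cost of Unused Controllers: Exact Convergence Rates of Improper Policy Gradient for Network Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SoftMax PG, the policy gradient method of Zaki, Mohan, Gopalan and Mannor for mixing $M$ given controllers. Its published $O(1/t)$ bound needs a finite state space and contains a constant $c$ that depends on the algorithm's own trajectory. We remove both restrictions under a gradient dominance condition; with no condition at all, the published bound is false. If the best mixture is nonuniform and uses $k$ controllers, the worst-case error of the unchanged algorithm is $\Theta(t^{-1/r})$, where $r=M+1-\max\{k,2\}$. The condition holds in every single-hop network with unit-packet service and queue-length-agnostic controllers, for arbitrary interference constraints and arrivals, and the exponent is exact there too. In the single-server network with $N$ queues we prove the conjectured positivity of $c$, and show that a fixed accuracy can nevertheless take $e^{\Theta(N)}$ iterations.
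\end{abstract}

\section{Introduction}
A network operator usually has several scheduling rules at hand and no reliable traffic model. Zaki et al.~\cite{source} proposed drawing one of these rules at random in each slot and tuning the probabilities by softmax policy gradient. For $M$ controllers and a finite MDP, their main theorem bounds the optimality gap at iteration $t$ by
\begin{equation}\label{eq:old}
\frac{M}{t}\cdot\frac{7\gamma^2+4\gamma+5}{c^2(1-\gamma)^3}
\Big\|\frac{d_\mu^{\pi^*}}{\mu}\Big\|_\infty^2\Big\|\frac1\mu\Big\|_\infty .
\end{equation}
Here $\mu$ is the initial law and $d_\mu^{\pi^*}$ is the discounted visitation measure of the best mixture $\pi^*$. The constant $c$ is the infimum of the probabilities that the algorithm gives to controllers used by $\pi^*$.

This leaves the running time open, because $c$ is not controlled: even its positivity is stated as a conjecture in~\cite{icml}. It also leaves out the queueing network that motivates the method, where the state space is infinite and $\|1/\mu\|_\infty=\infty$. We address both points.
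\begin{itemize}
\item We prove an explicit rate for the unchanged algorithm on any state space, with no $c$ in it, and a matching lower bound (Theorems~\ref{thm:main} and~\ref{thm:lower}). When the optimum is a true mixture, each controller it does not use multiplies the worst-case time to reach accuracy $\eps$ by order $1/\eps$.
\item We verify our hypothesis for networks with unbounded queues and queue-length-agnostic controllers, and find the exact exponent there (Theorem~\ref{thm:net}). For the network of~\cite{source} we show that $c$ is positive but can be exponentially small (Theorem~\ref{thm:basic}).
\item As a by-product, a vanishing barrier term gives a $1/t$ rate without $c$, even with inexact gradients (Theorem~\ref{thm:barrier}).
\end{itemize}
All proofs are in the appendix.

\paragraph{Related work.}
The bound~\eqref{eq:old} follows the tabular analysis of Mei et al.~\cite{mei}, which has a similar trajectory constant. That constant can be small because of a poor initialization~\cite{pull} or a long horizon~\cite{li}. Our lower bounds use the uniform initialization and a fixed discount factor, and in the network examples the objective is concave in the mixture.

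Optimizing a state-independent mixture is NP-hard in general~\cite{vlassis}. Under variational gradient dominance, which is weaker than our hypothesis, Sherman et al.~\cite{sherman} obtain rates without trajectory constants for other algorithms, including $O(1/t)$ for conservative policy iteration. DeWeese and Qu~\cite{deweese} escape local optima by changing the gradient. For unbounded queues, Grosof et al.~\cite{grosof} analyze natural policy gradient with separate parameters at every state, and Comte et al.~\cite{comte} give local guarantees. None of these results gives a rate for SoftMax PG over mixtures.

We borrow several tools. Conservation of the sum of the logits, and Lyapunov functions of the logits, are familiar from bandit analyses such as~\cite{lattimore}. The log barrier is that of Agarwal et al.~\cite{agarwal}, whose tabular guarantee takes $O(\eps^{-2})$ iterations. Convexity of a queue in its service rate is classical~\cite{shaked}; we prove the version we need.

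\section{System Setting}
There are $N$ queues, which evolve over slots $j=0,1,\dots$ by
\[
Q_i(j+1)=(Q_i(j)-D_i(j))^++X_i(j+1).
\]
The schedule $D(j)\in\{0,1\}^N$ lies in an arbitrary feasible set and serves at most $d$ queues. The initial state and the arrivals $X(j)$ are nonnegative integer vectors. They may have any joint law that is independent of the scheduler's randomness and satisfies $\E[\|Q(0)\|_1+\sum_j\gamma^j\|X(j)\|_1]<\infty$, where $\gamma\in(0,1)$. The cost is $J=\E\sum_j\gamma^j\sum_iQ_i(j)$.

A departure in slot $j$ saves $\gamma^{j+1}/(1-\gamma)$. Hence $J=\mathrm{const}-V$, where $V$ is the discounted value of a reward of $\gamma/(1-\gamma)$ per departure. This reward is bounded. We therefore work with any MDP on measurable state and action spaces, with initial law $\mu$ and rewards in $[0,R]$, and put
\[
B=R/(1-\gamma)^2 .
\]
For a network, $B=d\gamma/(1-\gamma)^3$, and the arrival history is added to the state if necessary.

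\paragraph{Improper Learning.}
We are given stationary controllers $K_1,\dots,K_M$, with $M\ge2$. A mixture is a probability vector $\pi$ on $[M]$, from which a controller is drawn independently in each slot. Its value is
\begin{equation}\label{eq:series}
V(\pi)=\sum_{j\ge0}\gamma^j\sum_{m_0,\dots,m_j}\pi(m_0)\cdots\pi(m_j)\,R_j(m_0,\dots,m_j),
\end{equation}
where $R_j\in[0,R]$ is the mean reward in slot $j$ given the controllers drawn. Write $\delta(\pi)=\max V-V(\pi)$. Let $A_m(\pi)$ be the derivative of $V$ at $\pi$ in the direction $e_m-\pi$. Then
\[
a(\pi,q)=\sum_m q(m)A_m(\pi)
\]
is the derivative in the direction $q-\pi$.

\paragraph{The Softmax Policy Class.}
A vector $\theta\in\mathbb{R}^M$ defines the mixture $\pi_\theta(m)=e^{\theta_m}/\sum_{m'}e^{\theta_{m'}}$. Unmarked norms are Euclidean.

\section{Scheduling via Policy Gradients}
\textbf{The Algorithm.} SoftMax PG~\cite{source} starts from equal logits, which we take to be $\theta_1=0$, and iterates
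\[
\theta_{t+1}=\theta_t+\eta\nabla_\theta V(\pi_{\theta_t}).
\]
We write $\pi_t=\pi_{\theta_t}$ and $\delta_t=\delta(\pi_t)$. Throughout, $0<\eta\le1/B$. For $R=1$ this includes the learning rate $(1-\gamma)^2/(7\gamma^2+4\gamma+5)$ of~\cite{source}.

\paragraph{A Hypothesis Is Needed.}
Take two states and a uniform $\mu$. Controller $m$ plays action $m$, which leads to state $m$, and the reward is the indicator that the action equals the current state. Then $V(\pi)=\frac12+\frac{\gamma}{1-\gamma}\|\pi\|^2$. The algorithm never moves, so $c=1/2$ and $\delta_t=\gamma/(2(1-\gamma))$ for all $t$. Thus~\eqref{eq:old} does not bound the gap in every finite MDP.

We use the following condition, called weak quasi-convexity in~\cite{hardt}: for some optimal mixture $\pi^*$ and some $\kappa\ge1$,
\begin{equation}\label{eq:D}\tag{D}
\delta(\pi)\le\kappa\,a(\pi,\pi^*)\qquad\text{for all mixtures }\pi .
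\end{equation}

The change of measure behind~\eqref{eq:old} is valid when $\pi^*$ has nonnegative advantage over every mixture at every state. We recall this sign condition from the appendix of the long version~\cite{icml}. By the performance difference identity and $d^\pi_\mu\ge(1-\gamma)\mu$, it implies~\eqref{eq:D} with $\kappa=\|d_\mu^{\pi^*}/\mu\|_\infty/(1-\gamma)$. It also implies that the gap from any other initial law is at most $\|1/\mu\|_\infty\,\delta(\pi)$.

\subsection{Convergence of SoftMax PG}
Let $S$ be the support of $\pi^*$, and set
\[
k=|S|,\qquad r=M+1-\max\{k,2\},\qquad P=\prod_{m\in S}\pi^*(m).
\]
Put $c_t=\min_{s\le t,\,m\in S}\pi_s(m)$ and $c=\inf_tc_t$.

\begin{theorem}[Rate of Convergence]\label{thm:main}
Assume~\eqref{eq:D}. For every $t\ge1$, SoftMax PG satisfies the following.
\begin{enumerate}
\item[(i)] $\displaystyle \delta_t\le\kappa B\,\min\Big\{\Big(\frac{2\kappa M4^M}{P\,\eta B\,t}\Big)^{1/r},\ \frac{8}{(\eta B\,t)^{1/M}}\Big\}$.
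\item[(ii)] $\displaystyle \delta_t\le\frac{\kappa}{\eta\,c_t\,t}\min\Big\{\frac{4\kappa}{3c_t},\ M\log(1+t)\Big\}$.
\item[(iii)] Let $\eps_0=\min\{\delta(\pi):\pi(m)\le\pi^*(m)/2\text{ for some }m\in S\}$. Then
\[
c\ge\min\Big\{\frac12\min_{m\in S}\pi^*(m),\ \frac1M\Big(\frac{\eps_0}{4\kappa B}\Big)^M\Big\}.
\]
In particular, if the best mixture is unique, then $c>0$ and $\delta_t=O(1/t)$.
\end{enumerate}
\end{theorem}

Part (i) is the main statement: nothing in it depends on the trajectory or on the number of states. Part (ii) can be compared directly with~\eqref{eq:old} under the sign condition. Its first bound replaces $M$ by $4/(3(1-\gamma))$. Its second lowers the powers of $1/c$ and of $\|d_\mu^{\pi^*}/\mu\|_\infty$ from two to one, at the price of a logarithm.

The exponent $1/r$ cannot be improved for any nonuniform optimum. (A uniform optimum is the starting point.)

\begin{theorem}[The Exponent Is Exact]\label{thm:lower}
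Fix $M$, $\gamma$, $\eta\le(1-\gamma)^2$ and a nonuniform mixture $q$ with support size $k$. There is a constant $C$ with the following property. For every sufficiently large $t$, some MDP with $M+2$ states, $M$ controllers and $R=1$ has $q$ as its unique best mixture, satisfies~\eqref{eq:D} with $\kappa=2$, and has
\[
\delta_t\ge t^{-1/r}/C .
\]
\end{theorem}

The MDP depends on $t$, as Theorem~\ref{thm:main}(iii) shows it must when $r>1$. The mechanism is as follows. The logits always sum to zero. When unused controllers are pushed down, almost all of the compensating increase goes to the current leader. A useful controller that trails early therefore falls further behind with each unused one.

\subsection{A Barrier Term and Estimated Gradients}
The potential function behind Theorem~\ref{thm:main} also shows how to remove the slowdown, given an upper bound on $\kappa$.

\begin{theorem}\label{thm:barrier}
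Assume~\eqref{eq:D} and $\eta\le1/(2B)$. Put $\Lambda=\kappa+1+\log(2M)$ and define $\nu_t$ by $1/\nu_t=1/B+\eta(t-1)/(4M\Lambda)$. Starting from $\theta_1=0$, let
\[
\theta_{t+1}=\theta_t+\eta\big(\nabla_\theta V(\pi_t)+\xi_t+\nu_t(\mathbf 1/M-\pi_t)\big),
\]
with arbitrary errors satisfying $\|\xi_t\|_\infty\le\nu_t/(9M)$. Then $\delta_t\le4M\Lambda^2/(\eta t)$ for all $t\ge1$.
\end{theorem}

Since $c\le1/M$, the factor $M/c^2$ in~\eqref{eq:old} is at least $M^3$. Here it becomes $O(M\log^2M)$.

\section{Queueing Networks}
Call a controller \emph{static} if it draws a feasible schedule from a fixed distribution, without looking at the queues. The ``always serve $i$'' controllers of~\cite{source} are static.

\subsection{Arbitrary Arrivals}
The next result allows correlated and time-varying arrivals. It does not require any controller or mixture to be stabilizing.

\begin{theorem}\label{thm:net}
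(i) In every network of Section~2 with static controllers, \eqref{eq:D} holds with $\kappa=1$ for each optimal mixture. Thus Theorems~\ref{thm:main} and~\ref{thm:barrier} apply. In particular, SoftMax PG with $\eta=1/B$ satisfies
\[
J(\pi_t)-\min_\pi J(\pi)\le\frac{8d\gamma}{(1-\gamma)^3}\,t^{-1/M}.
\]
(ii) Fix $M$, $\gamma$, $\eta\le(1-\gamma)^3/\gamma$, $\zeta>0$ and a nonuniform mixture $q$ with support size $k$. For every sufficiently large $t$, some single-server network with $M+2$ queues and $M$ static controllers has $q$ as its unique best mixture and $\delta_t\ge t^{-1/r-\zeta}$.
\end{theorem}

\subsection{Constant Arrival Rates}
The network in Theorem~\ref{thm:net}(ii) contains a saturated queue. Slow convergence also occurs well inside the capacity region. The \emph{basic network} has one server, an empty initial state, independent Bernoulli$(\lambda_i)$ arrivals and $M=N$ controllers, with $K_i$ always serving queue~$i$.

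\begin{theorem}\label{thm:basic}
Consider SoftMax PG in the basic network.
\begin{enumerate}
\item[(i)] If every $\lambda_i\in(0,1)$, then $\pi^*$ is unique, $c>0$ and $\delta_t=O(1/t)$. If $\pi^*$ also has full support, then
\[
\delta_{t+1}\le\big(1-3\eta c^2\gamma^3\min_i\lambda_i(1-\lambda_i)\big)\,\delta_t .
\]
\item[(ii)] Let $\gamma\ge1/2$ and $\lambda=(0.4,0.3,0,\dots,0)$. There are $\eps_1,\beta_1>0$, depending only on $\gamma$, such that for all large $N$ we have $c\le e^{-\beta_1N}$, and for all $t\le e^{\beta_1N}$,
\[
\delta_t\ge\eps_1\qquad\text{and}\qquad\pi_t(2)<\lambda_2 .
\]
\end{enumerate}
\end{theorem}

The rates $0.4$ and $0.3$ are those of an experiment in~\cite{source}. Adding idle queues to it does not change the best schedule, yet the learned scheduler then leaves queue~2 unstable for exponentially many iterations. For $\eta=1/B$, Theorem~\ref{thm:net}(i) reaches accuracy $\eps$ once $t\ge(8B/\eps)^N$. The time to reach a small fixed accuracy is therefore $e^{\Theta(N)}$.

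\section{Conclusion}
Under~\eqref{eq:D}, the worst-case rate of SoftMax PG is set by the number of controllers that the best mixture leaves unused. Three questions remain. Queue-aware controllers such as longest-queue-first are covered only when~\eqref{eq:D} can be verified. If the worst case is also taken over $\pi^*$, we only place the exponent between $1/M$ and $1/(M-1)$. Finally, our results for the unchanged algorithm use exact gradients, as~\eqref{eq:old} does.

\appendix
\section{Preliminaries}
\begin{lemma}\label{lem:smooth}
We have $\sum_m\pi(m)A_m(\pi)=0$, $|A_m(\pi)|\le(1-\pi(m))B$ and $\partial V/\partial\theta_m=\pi(m)A_m(\pi)$. The gradient $\nabla_\theta V$ is $B/2$-Lipschitz. For every mixture $q$, the functions $\log\sum_mq(m)e^{\pm\theta_m}$ have $1/2$-Lipschitz gradients.
\end{lemma}
\begin{proof}
The two identities follow from linearity and the chain rule. Differentiating the inner sum of~\eqref{eq:series} along $e_m-e_{m'}$ gives $j+1$ terms, each a difference of two numbers in $[0,R]$. So $|A_m-A_{m'}|\le R\sum_j(j+1)\gamma^j=B$. Averaging over $m'\sim\pi$ gives the bound on $A_m$.

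For a direction $v$, put $Y=\sum_{i=0}^j(v_{m_i}-\langle\pi,v\rangle)$, where the $m_i\sim\pi$ are independent. The second $\theta$-derivative of the inner sum along $v$ is $\E[R_jY^2]-\E[R_j]\E[Y^2]$. Both terms lie in $[0,R(j+1)\mathrm{Var}_\pi(v)]$. Under any distribution the variance of $v$ is at most $(\max v-\min v)^2/4\le\|v\|^2/2$. Summing over $j$ gives the constant $B/2$. The last claim follows because the second derivative of a log-sum-exp is such a variance.
\end{proof}

For SoftMax PG, let $g_t=\theta_{t+1}-\theta_t$. By Lemma~\ref{lem:smooth}, $\sum_mg_{t,m}=0$ and $|g_{t,m}|\le1/4$. Smoothness and $0\le V\le B$ give
\begin{equation}\label{eq:ascent}
\delta_t-\delta_{t+1}\ge\frac{3}{4\eta}\|g_t\|^2,\qquad
\sum_t\|g_t\|^2\le\frac43\eta B\le\frac43 .
\end{equation}
In particular, $\delta_t$ is nonincreasing. We change both the variables and the clock:
\[
u_{t,m}=e^{-\theta_{t,m}},\qquad Z_t=\sum_m\frac1{u_{t,m}},\qquad
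\omega_t=\frac{\eta}{Z_t},\qquad\tau_t=\sum_{s<t}\omega_s .
\]
Then
\begin{equation}\label{eq:ident}
\prod_mu_{t,m}=1,\qquad Z_t\ge M,\qquad
\pi_t(m)=\frac1{Z_tu_{t,m}},\qquad u_{t,m}g_{t,m}=\omega_tA_m(\pi_t).
\end{equation}
Since $1-g\le e^{-g}\le1-g+g^2$ for $|g|\le1$,
\begin{equation}\label{eq:step}
u_{t,m}-\omega_tA_m(\pi_t)\le u_{t+1,m}\le u_{t,m}-\omega_tA_m(\pi_t)(1-g_{t,m}).
\end{equation}
Consequently,
\begin{equation}\label{eq:growth}
u_{t,m}\le1+\tfrac54B\tau_t .
\end{equation}
It follows that $\tau_t\to\infty$. Otherwise the $u_{t,m}$ would be bounded, hence so would $Z_t=\sum_i\prod_{m\ne i}u_{t,m}$, and $\omega_t$ would be bounded away from zero.

\section{Proof of Theorem~\ref{thm:main}}
For a mixture $q$, define
\[
\Phi(\theta)=\sum_mq(m)e^{-\theta_m},\qquad
\chi(\theta)=\sum_m\frac{q(m)}{\pi_\theta(m)},\qquad
w(m)=\frac{q(m)}{\pi_\theta(m)\chi(\theta)} .
\]
Then $\chi=Z\Phi\ge1$, the vector $w$ is a probability vector, and
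\begin{equation}\label{eq:key}
\nabla\log\Phi=-w,\qquad\langle w,\nabla_\theta V\rangle=a(\pi_\theta,q)/\chi .
\end{equation}
The next lemma holds in every MDP, without~\eqref{eq:D}.

\begin{lemma}\label{lem:pot}
Let $0<\alpha\le1$ and suppose $a_s:=a(\pi_s,q)\ge\alpha B$ for all $s\le t$. Put $\bar q_m=\max\{q(m),\alpha\}$. Then
\[
B\tau_{t+1}\le\frac9{4\alpha},\qquad
u_{s,m}\le\frac4{\bar q_m}\quad(s\le t),\qquad
\eta Bt\le\frac{9M4^M}{16\,\alpha\prod_m\bar q_m}.
\]
\end{lemma}
\begin{proof}
Let $x_s=\eta a_s/\chi_s\in[0,1]$ and $W_s=\sum_{i<s}x_i$. By~\eqref{eq:key} and Lemma~\ref{lem:smooth},
\[
\log\Phi_{s+1}\le\log\Phi_s-x_s+\|g_s\|^2/4 .
\]
As $\Phi_1=1$, \eqref{eq:ascent} gives
\begin{equation}\label{eq:phi}
\Phi_s\le e^{1/3-W_s}\qquad(s\le t+1).
\end{equation}
On $[0,1]$ we have $x\le(1-e^{-x})/(1-e^{-1})$. Hence
\[
\omega_sa_s=x_s\Phi_s\le\frac{e^{1/3}}{1-e^{-1}}\big(e^{-W_s}-e^{-W_{s+1}}\big).
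\]
The constant is below $9/4$, so summing proves the first claim.

Now~\eqref{eq:growth} gives $u_{s,m}\le1+45/(16\alpha)\le4/\alpha$, and~\eqref{eq:phi} gives $q(m)u_{s,m}\le e^{1/3}$. This proves the second claim. Finally, $Z_s=\sum_i\prod_{m\ne i}u_{s,m}\le M4^{M-1}/\prod_m\bar q_m$, and $\eta t=\sum_{s\le t}\omega_sZ_s$.
\end{proof}

Take $q=\pi^*$. For (i) and (ii) we may assume $\delta_t>0$. By~\eqref{eq:D} and monotonicity, Lemma~\ref{lem:pot} applies with $\alpha=\delta_t/(\kappa B)\le1$.

\emph{Part (ii).} For $s\le t$ we have $\chi_s\le1/c_t$, so~\eqref{eq:key} gives $\|g_s\|\ge\eta c_t\delta_s/\kappa$. By~\eqref{eq:ascent}, $\delta_s-\delta_{s+1}\ge\beta\delta_s^2$ with $\beta=3\eta c_t^2/(4\kappa^2)$. As in~\cite{mei}, this yields $1/\delta_1\ge\beta$ and $1/\delta_{s+1}\ge1/\delta_s+\beta$ for $s<t$. So $\delta_t\le1/(\beta t)$, which is the first bound.

For the second, \eqref{eq:growth} and $Z_s\ge2$ give $u_{t+1,m}\le1+t$. The product of these numbers is one, so $\Phi_{t+1}\ge\min_mu_{t+1,m}\ge(1+t)^{1-M}$. By~\eqref{eq:phi},
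\[
t\eta c_t\delta_t/\kappa\le W_{t+1}\le\tfrac13+(M-1)\log(1+t)\le M\log(1+t).
\]

\emph{Part (i).} Some weight of $\pi^*$ is at least $1/M$, so $\prod_m\bar q_m\ge\alpha^{M-1}/M$. Lemma~\ref{lem:pot} gives $\eta Bt\le\frac9{16}M^2(4/\alpha)^M\le(8/\alpha)^M$, which is the second bound.

For the first bound we must show that $\eta Bt\le2\kappa M4^M\alpha^{-r}/P$. If $k\ge2$, this follows from Lemma~\ref{lem:pot} and $\prod_m\bar q_m\ge P\alpha^{M-k}$.

Suppose $k=1$, say $\pi^*=e_1$, so that $P=1$ and $r=M-1$. If $M=2$, then $A_1\ge0$ forces $c_t=1/2$, and the first bound of (ii) suffices. If $M\ge3$, let $t'$ be the number of steps $s\le t$ with $\pi_s(1)\le1/2$. At such a step,
\[
Z_s\le2\sum_{i\ne1}\prod_{m\ne i}u_{s,m}\le2(M-1)4^{M-1}\alpha^{2-M}.
\]
The bound on $\tau_{t+1}$ then gives $\eta Bt'\le\frac98(M-1)4^M\alpha^{1-M}$. At every other step $g_{s,1}\ge\eta B\alpha/2$, so~\eqref{eq:ascent} gives $\eta B(t-t')\le\frac{16}3\alpha^{-2}$. The sum of the two bounds is at most $2M4^M\alpha^{1-M}$.

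\emph{Part (iii).} Assume $\eps_0>0$, since otherwise there is nothing to prove. If $\delta_t<\eps_0$, then $\pi_t(m)>\pi^*(m)/2$ on $S$. If $\delta_t\ge\eps_0$, apply Lemma~\ref{lem:pot} with $\alpha=\eps_0/(\kappa B)$. Every $u_{t,m}$ is at most $4/\alpha$, so $1/\pi_t(m)=Z_tu_{t,m}\le M(4/\alpha)^M$. When the optimum is unique, $\eps_0>0$ by compactness. \qed

\section{Proof of Theorem~\ref{thm:lower}}
The next lemma turns an initial lead for controller~1 into a long delay.

\begin{lemma}\label{lem:lock}
Let $2\le n<M$, $\sigma>0$ and $\rho,\eps\in(0,1]$. Suppose that:
\begin{itemize}
\item for $2\le m\le n$, $A_1-A_m\ge-\eps$ everywhere, and $A_1-A_m\ge\rho$ at the uniform mixture;
\item for $m>n$, $A_1-A_m\ge\sigma$ everywhere.
\end{itemize}
There is $C=C(M,\eta,\sigma)$ such that, if $\eps\le\rho^M/C$, then $\pi_t(1)\ge3/4$ for some $t\ge\rho^M\eps^{-(M-n+1)}/C$.
\end{lemma}
\begin{proof}
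Put $y_{t,m}=u_{t,m}-u_{t,1}$ and $\phi(u,x)=ue^{-x/u}$, so that $u_{t+1,m}=\phi(u_{t,m},\omega_tA_m)$. Suppose $y_{t,m}\ge0$. For $u\in[u_{t,1},u_{t,m}]$, the number $z=\omega_tA_1/u$ satisfies $|z|\le|g_{t,1}|\le1/4$. At the point $(u,\omega_tA_1)$ we therefore have
\[
\partial_u\phi=e^{-z}(1+z)\ge1-g_{t,1}^2,\qquad-\partial_x\phi=e^{-z}\in[\tfrac12,2].
\]
Since $\phi$ is convex in $x$, there is $\vartheta\in[\frac12,2]$ with
\[
y_{t+1,m}\ge(1-g_{t,1}^2)\,y_{t,m}+\vartheta\,\omega_t(A_1-A_m)(\pi_t).
\]
By~\eqref{eq:ascent} and $g_{t,1}^2\le1/16$, we have $\prod_t(1-g_{t,1}^2)\ge\exp(-\frac{16}{15}\cdot\frac43)>\frac15$. Also $y_{1,m}=0$ and $\omega_1=\eta/M$. Set $\tau^*=\eta\rho/(40M\eps)$. Induction shows that, for $t\ge2$ with $\tau_t\le\tau^*$,
\[
y_{t,m}\ge\frac{\eta\rho}{10M}-2\eps\tau_t\ge\frac{\eta\rho}{20M}\quad(2\le m\le n),
\qquad y_{t,m}\ge\frac{\sigma\tau_t}{10}\quad(m>n).
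\]

Consider the iterations with $\tau_t\in[\tau^*/2,\tau^*]$. Up to constants depending only on $M,\eta,\sigma$, they satisfy
\[
Z_t\ge\prod_{m\ne1}u_{t,m}\gtrsim\rho^{M-1}\eps^{-(M-n)},\qquad
\pi_t(m)=\frac1{Z_tu_{t,m}}\lesssim\frac{\eps}{\rho^M}\quad(m\ne1).
\]
For large $C$, all of them have $\pi_t(1)\ge3/4$. Since $\tau_t\to\infty$, their increments $\omega_t$ sum to at least $\tau^*/2-\eta\ge\tau^*/4$. Each increment equals $\eta/Z_t$, so there are $\gtrsim\rho^M\eps^{-(M-n+1)}$ such iterations. Take the last one.
\end{proof}

To prove the theorem, put $n=\max\{k,2\}$, so that $r=M-n+1$. Relabel the controllers so that $q$ is supported in $[n]$ and $q(1)\le1/2$. Write $b=\sum_{m>n}\pi(m)$.

The MDP has a start state, $M$ intermediate states and an absorbing state. Controller $m$ always plays action $m$. The first action $m$ leads to intermediate state $m$. The second action $m'$ leads to absorption and earns $(4-F(m,m'))/5$, where
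\[
F(m,m')=\mathbf 1\{m>n\}\big(3-\mathbf 1\{m'=1\}\big)+\eps\langle e_m-q,\,e_{m'}-q\rangle .
\]
All other rewards are zero. For $\eps\le1/4$ the rewards lie in $[0,1]$, and $\delta=\gamma f/5$ with
\[
f(\pi)=b\,(3-\pi(1))+\eps\|\pi-q\|^2 .
\]
So $q$ is the unique optimum. Condition~\eqref{eq:D} holds with $\kappa=2$, because
\[
\langle\nabla f,\pi-q\rangle=b\,(3-2\pi(1)+q(1))+2\eps\|\pi-q\|^2\ge f/2 .
\]

Suppose $n<M$. Up to an error of at most $4\eps$, the quantity $\frac5\gamma(A_1-A_m)$ equals $b$ for $2\le m\le n$, and $3-\pi(1)+b$ for $m>n$. For small $\eps$, Lemma~\ref{lem:lock} therefore applies with constant $\rho$ and $\sigma$ and a constant multiple of $\eps$. Take $\eps$ to be a small constant times $t^{-1/r}$. Then $\pi_{t'}(1)\ge3/4$ for some $t'\ge t$, and $\delta_t\ge\delta_{t'}\ge\gamma\eps/80$.

If $n=M$, then $r=1$ and every $A_m$ is $O(\eps)$, so $\|\theta_t\|=O(\eps t)$. Take $\eps$ to be a small constant times $1/t$. Then $\|\pi_t-q\|\ge\|\pi_1-q\|/2>0$, and $\delta_t\gtrsim1/t$. \qed

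\section{Proof of Theorem~\ref{thm:barrier}}
Define $\chi$ and $w$ with $q=\pi^*$, and write $a=a(\pi,\pi^*)\ge0$. For $0<\nu\le B$, put
\[
\mathcal L_\nu=\delta+\nu\log\chi,\qquad G=\nabla_\theta V+\nu(\mathbf 1/M-\pi).
\]
The gradient $\nabla\mathcal L_\nu=-G+\nu(\mathbf 1/M-w)$ is $3B/2$-Lipschitz by Lemma~\ref{lem:smooth}. Also $\langle\mathbf 1,G\rangle=0$, and $\langle w,G\rangle=\nu/M+(a-\nu)/\chi$ by~\eqref{eq:key}. Using $\eta\le1/(2B)$ and $-\langle G,G+\xi\rangle+\frac12\|G+\xi\|^2\le\frac12\|\xi\|^2$, we see that a step $\eta(G+\xi)$ changes $\mathcal L_\nu$ by at most
\[
-\eta\nu\langle w,G\rangle+2\eta\nu\|\xi\|_\infty+\frac\eta2\|\xi\|^2
\le-\eta\nu\Big(\frac{3\nu}{4M}+\frac{a-\nu}{\chi}\Big).
\]

We prove $\mathcal L_{\nu_t}(\theta_t)\le\Lambda\nu_t$ by induction. It holds at $t=1$ because $\delta_1\le\kappa B$ and $\chi_1=M$. Let $\nu=\nu_t$.

If $\mathcal L_\nu(\theta_t)\ge(\Lambda-1)\nu$, then either $\delta_t\ge\kappa\nu$, which implies $a\ge\nu$, or $\chi\ge2M$. In both cases the change is at most $-\eta\nu^2/(4M)$. If $\mathcal L_\nu(\theta_t)<(\Lambda-1)\nu$, we use $\chi\ge1$ and $\eta\nu\le1$ to bound the change by $\nu-\eta\nu^2/(4M)$. Since $\log\chi\ge0$, in every case
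\[
\mathcal L_{\nu_{t+1}}(\theta_{t+1})\le\mathcal L_{\nu_t}(\theta_{t+1})
\le\Lambda\nu_t-\frac{\eta\nu_t^2}{4M}\le\Lambda\nu_{t+1}.
\]
Hence $\delta_t\le\Lambda\nu_t\le4M\Lambda^2/(\eta t)$. \qed

\section{Proof of Theorem~\ref{thm:net}}
\emph{Part (i).} Under a mixture of static controllers, $D_i(0),D_i(1),\dots$ are independent Bernoulli$(p_i)$ variables, with $p_i$ linear in $\pi$. Thus $J=\sum_if_i(p_i)$, where $f_i$ is the cost of queue $i$. It suffices to show that each $f_i$ is convex, because concavity of $V$ implies~\eqref{eq:D} with $\kappa=1$.

Fix one queue, its initial length and its arrivals. We claim that $Q(j)$, as a function of the service bits, is nonincreasing and has nonnegative mixed second differences. This is clear for $j=0$. If it holds for $Q(j)$, it holds for $Y=Q(j)-D(j)$. Vary two of the bits. Then $Y_{01},Y_{10}\ge Y_{11}$ and $Y_{00}\ge Y_{01}+Y_{10}-Y_{11}$. As $x\mapsto x^+$ is nondecreasing and convex,
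\[
Y_{00}^+-Y_{01}^+\ge(Y_{01}+Y_{10}-Y_{11})^+-Y_{01}^+\ge Y_{10}^+-Y_{11}^+ .
\]
So the claim holds for $Q(j+1)$. The second derivative of $\E Q(j)$ in $p$ is the sum of the expected mixed differences over ordered pairs of distinct slots. It is therefore nonnegative, and $f_i$ is convex.

\emph{Part (ii).} Put $\beta=\gamma/(1-\gamma)^2$ and $z(p)=\gamma p/(1-\gamma+\gamma p)$. We use two kinds of queue, each served with some probability $p$ per slot.

A \emph{saturated} queue has one initial packet and an arrival in every slot. It contributes $\beta p$ to $V$. In a queue with $l$ initial packets and no arrivals, the number $T_i$ of slots up to and including the $i$th departure satisfies $\E\gamma^{T_i}=z^i$. Such a queue contributes
\[
\frac1{1-\gamma}\sum_{i=1}^lz^i=\beta\big(p-\psi_l(p)\big),\qquad\psi_l(p)=p\,z(p)^l .
\]
By (i), $\psi_l$ is convex. Direct calculation gives $\psi_l'(p)>0$ for $p>0$, $\psi_l'(p)=O(p^l)$ and $\psi_1''\ge2\gamma(1-\gamma)^2$.

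Keep $n$, $b$ and the labelling from the proof of Theorem~\ref{thm:lower}. Fix $l\ge M$, and put $\rho=\eps^{1/(l+1)}$ for small $\eps$. The network has the following queues.
\begin{itemize}
\item Queue $0$ has $l$ packets and no arrivals. Controller $m$ serves it with probability $0$ if $m=1$, $\rho/4$ if $2\le m\le n$, and $1/4$ if $m>n$.
\item Queue $m\in[M]$ has one packet and no arrivals. Only controller $m$ serves it, with probability $\sqrt\eps\le1/4$.
\item The last queue is saturated. Controller $m$ serves it so that its total service probability is $L_m\in[\frac12,1]$, and idles otherwise.
\end{itemize}
With $p_0=\frac14\big(b+\rho\sum_{m=2}^n\pi(m)\big)$, we obtain
\[
V/\beta=\sum_mL_m\pi(m)-H(\pi),\qquad H(\pi)=\psi_l(p_0)+\sum_m\psi_1\big(\sqrt\eps\,\pi(m)\big).
\]
For $m\le n$ we have $0\le\partial_mH(q)=O(\rho^{l+1}+\eps)=O(\eps)$. Choose $L_m=\frac34+\partial_mH(q)$ for $m\le n$, and $L_m=\frac12$ for $m>n$. At $q$, the partial derivatives of $V/\beta$ equal $\frac34$ on $[n]$ and are at most $\frac12$ elsewhere. By strong concavity, $q$ is the unique optimum and $\delta(\pi)\gtrsim\eps\|\pi-q\|^2$. Moreover,
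\[
\frac{A_1-A_m}\beta=\frac\rho4\psi_l'(p_0)+O(\eps)\quad(2\le m\le n),\qquad
\frac{A_1-A_m}\beta\ge\frac14-O(\eps)\quad(m>n).
\]

If $n<M$, then $p_0\ge1/(4M)$ at the uniform mixture, and $\eps/\rho^M\to0$ as $\eps\to0$. Lemma~\ref{lem:lock} applies with constant multiples of $\rho$ and $\eps$. It gives $\delta_t\gtrsim\eps$ for all $t$ up to a constant times $\eps^{-r+M/(l+1)}$. Choosing $l$ large in terms of $\zeta$ proves the claim. If $n=M$, every $A_m$ is $O(\eps)$, and the last paragraph of the proof of Theorem~\ref{thm:lower} applies. \qed

\section{Proof of Theorem~\ref{thm:basic}}
\emph{Part (i).} On the event $X_i(1)=1$, $X_i(2)=0$, we have $Q_i(3)=(1-D_i(1))(1-D_i(2))+X_i(3)$. All other contributions to $f_i$ are convex, so
\[
f_i''\ge\sigma:=2\gamma^3\min_{i'}\lambda_{i'}(1-\lambda_{i'}).
\]
Thus $V$ is $\sigma$-strongly concave, the optimum is unique, and Theorem~\ref{thm:main}(iii) applies. Strong concavity also gives
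\[
\delta(\pi)\le\langle A(\pi),\pi^*-\pi\rangle-\tfrac\sigma2\|\pi^*-\pi\|^2\le\|A(\pi)\|^2/(2\sigma).
\]
With full support, $\|g_t\|\ge\eta c\|A(\pi_t)\|$. The contraction now follows from~\eqref{eq:ascent}.

\emph{Part (ii).} Put $h_i=-f_i'$, which vanishes for $i\ge3$. The functions $h_1,h_2$ do not depend on $N$. They are nonincreasing, and they are $L$-Lipschitz for some $L=L(\gamma)$ by termwise differentiation. For $i=1,2$,
\[
h_i(0)=\frac{\gamma^2\lambda_i}{(1-\gamma)^2(1-\gamma+\gamma\lambda_i)},\qquad
h_i(1)=\frac{\gamma^2\lambda_i}{(1-\gamma)(1-\gamma\lambda_i)} .
\]
Indeed, a single service in slot $j$ finds a packet with probability $1-(1-\lambda_i)^j$ and then saves $\gamma^{j+1}/(1-\gamma)$. A single omitted service in slot $j\ge1$ leaves an extra packet in slot $j+l$, $l\ge1$, with probability $\lambda_i^l$. Summing gives the two formulas. For $\gamma\ge1/2$ they imply
\[
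h_1(0)>h_2(0)>h_1(1)>0,
\]
where the middle inequality holds because $0.3(1-0.4\gamma)>0.18>0.4(1-\gamma)(1-0.7\gamma)$.

The optimum is supported in $\{1,2\}$ and is not $e_1$. So $\pi^*(2)>0$, and $2\eps_1:=\delta(e_1)>0$ does not depend on $N$. Monotonicity of $f_1$ and convexity of $f_2$ give
\begin{equation}\label{eq:starve}
\delta(\pi)\ge2\eps_1-h_2(0)\,\pi(2).
\end{equation}

Let $\bar h_t=\sum_i\pi_t(i)h_i(\pi_t(i))\ge0$, so that $A_i(\pi_t)=h_i(\pi_t(i))-\bar h_t$. Put $I_t=\sum_{s<t}\omega_s\bar h_s$. Fix $\tau',\tau''$ with $1/h_1(0)<\tau'<\tau''<1/h_2(0)$. While $\tau_t\le\tau''$, the lower bound in~\eqref{eq:step} gives
\[
u_{t,2}\ge u_*:=1-h_2(0)\tau''>0,\qquad u_{t,i}\ge1+I_t\quad(i\ge3).
\]
For queue 1 we have
\[
A_1(\pi_t)(1-g_{t,1})\ge h_1(0)-(L+B)\pi_t(1)-\bar h_t,\qquad\pi_t(1)\le\bar h_t/h_1(1).
\]
With $C=1+(L+B)/h_1(1)$, the upper bound in~\eqref{eq:step} yields
\[
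0<u_{t,1}\le1-h_1(0)\tau_t+CI_t .
\]
Whenever $\tau_t\in[\tau',\tau'']$, it follows that $I_t\ge I_*:=(h_1(0)\tau'-1)/C>0$, and hence
\[
Z_t\ge\prod_{i\ne1}u_{t,i}\ge u_*(1+I_*)^{N-2}.
\]

Every increment $\omega_t$ is at most $1/(BN)$. For large $N$, the increments in this window therefore sum to at least $(\tau''-\tau')/2$. Each is at most $1/(BZ_t)$, so the window contains $e^{\Omega(N)}$ iterations. In the window, $\pi_t(2)\le1/(u_*Z_t)=e^{-\Omega(N)}$. This bounds $c$, and by~\eqref{eq:starve} it gives $\delta_t\ge\eps_1$. Monotonicity extends the latter bound to all earlier iterations. Finally, every iteration with $\tau_t\le\tau''$ has $\pi_t(2)\le1/(Nu_*)<\lambda_2$ for large $N$. \qed

\end{document}
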